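# Convergence of the Iterates of Spectral Conjugate Gradient Methods for Smooth Subanalytic Functions: A Sharp Threshold for the Armijo Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies spectral conjugate gradient methods whose directions satisfy $g_k^Td_k=-\|g_k\|^2$. The conjugacy coefficient may be chosen anywhere between $-\bar\tau$ and $1$ times the Fletcher–Reeves value, where $0\le\bar\tau<1$, provided that the spectral coefficient is at least $1-\sigma\ge0$. The steps satisfy the Armijo condition with constant $\delta$ and a standard lower bound. We prove that, if $4\delta>1+\sigma$ and the objective is subanalytic with a locally Lipschitz gradient, then every bounded sequence of iterates has finite length and converges to a stationary point. No convexity, nondegeneracy, angle condition or restart is assumed. The result covers the Dai–Yuan method with Wolfe constants $\delta,\sigma$ in this range. The threshold is sharp. If $4\delta<1+\sigma$ and $0<\sigma<1$, that method can have infinite length on a convex quadratic, and with occasional restarts it can generate a bounded nonconvergent sequence on a quartic polynomial.

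**Keywords:** *Unconstrained optimization; conjugate gradient method; convergence of iterates; subanalytic function; Lipschitz selection.*

**AMS Subject Classification (2020):** 90C30, 65K05, 32B20.

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ has a locally Lipschitz gradient $g$. Conjugate gradient methods of Fletcher–Reeves type [2] are among the standard tools for (1), and their global convergence has been studied at length; see, for example, [1,3–8]. For nonconvex $f$, the conclusion of these analyses is

$$\liminf_{k\to\infty}\|g(x_k)\|=0. \tag{2}$$

In particular, Hu and Wan [1] obtain (2) for spectral methods whose coefficients vary freely in a range. However, (2) does not say that the iterates converge, or even that the gradients tend to zero.

For many other descent methods, convergence of the iterates on analytic and subanalytic functions follows from the Łojasiewicz inequality [9,10]. That theory needs an angle condition, or a comparable bound between steps and gradients. Directions of Fletcher–Reeves type can become almost orthogonal to the gradient [11], so the theory does not apply to them. Recently, Lipschitz stratifications have been used to prove convergence of the subgradient method with steps of order $1/k$ [12,13]. Those results do not cover conjugate gradient directions. To our knowledge, convergence of the iterates has not been established for an unsafeguarded method of Fletcher–Reeves or Dai–Yuan type, even for general polynomials.

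In this paper we determine when it holds, apart from a boundary case. Let $\delta$ be the Armijo constant, and let $1-\sigma\ge0$ be a lower bound for the spectral coefficient. For the methods of Section 2, with subanalytic $f$, bounded iterates and steps that are not too short, the condition

$$4\delta>1+\sigma$$

implies that the iterates have finite length and converge to a stationary point. For $0<\sigma<1$, both finite length and convergence can fail whenever $4\delta<1+\sigma$.

The main tool is an extension of Euler's identity $g(x)^T(x/2)=f(x)$ for quadratic forms. Just above any level of a subanalytic function with a locally Lipschitz gradient, we construct a small vector field that plays the role of $x/2$ and expands distances at a rate of at most $1/2+\varepsilon$. The constant $1/2$ produces the threshold.

The paper proceeds as follows. Section 2 describes the methods, and Section 3 constructs the vector field. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 applies the results to known methods, and Section 7 concludes.

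## 2 Generic Framework of the Method

Write $g_k=g(x_k)$. As in [1], the search direction is

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge1). \tag{3}$$

We express both coefficients through one free parameter $\tau_k$:

$$\beta_k=\tau_k\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \theta_k=1+\tau_k\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}. \tag{4}$$

The second formula is equivalent to $g_k^Td_k=-\|g_k\|^2$. The range considered in [1] is $|\tau_k|\le1$.

**Algorithm 1:**

**Step 0.** Fix $\delta\in(0,1)$, $\sigma\in[0,1]$, $\bar\tau\in[0,1)$ and $x_0\in R^n$. Set $k:=0$.

**Step 1.** Stop if $g_k=0$. Otherwise compute $d_k$ from (3) and (4), using for $k\ge1$ any $\tau_k$ such that

$$-\bar\tau\le\tau_k\le1,\qquad \theta_k\ge1-\sigma. \tag{5}$$

**Step 2.** Find $\alpha_k>0$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{6}$$

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

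**Remark 1:** *The choice $\tau_k=0$, which is a restart, always satisfies (5). Every $\tau_k\in[0,1]$ satisfies (5) if the steps also obey the Wolfe curvature condition*

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{7}$$

We assume that the algorithm does not stop. Put

$$p_k=-\frac{d_k}{\|g_k\|^2},\qquad \gamma_k=\alpha_k\|g_k\|^2,\qquad w_k=\frac{\theta_k}{\|g_k\|^2},\qquad \chi=1+\sigma .$$

Then $g_k^Tp_k=1$, and

$$p_k=\tau_kp_{k-1}+w_kg_k,\quad w_k\ge0,\qquad x_{k+1}=x_k-\gamma_kp_k,\qquad f(x_k)-f(x_{k+1})\ge\delta\gamma_k. \tag{8}$$

Squaring $\tau_kp_{k-1}=p_k-w_kg_k$ gives $\|p_k\|^2=\tau_k^2\|p_{k-1}\|^2+(2-\theta_k)w_k$. Since $2-\theta_k\le\chi$ and $\theta_k(2-\theta_k)\le1$, it follows that

$$\|p_k\|^2\le\tau_k^2\|p_{k-1}\|^2+\chi\min\{w_k,\|g_k\|^{-2}\}. \tag{9}$$

## 3 An Euler Inequality for Subanalytic Functions

In this section $f$ has a locally Lipschitz gradient and a subanalytic graph. Real analytic functions and semialgebraic functions are subanalytic. We fix a closed ball $K$ and a number $f^*$, and define

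$$K_t=\{x\in K: t\le f(x)-f^*\le2t\},\qquad 0<t<1.$$

In the proofs we take $f^*=0$. We put $m=2^n$. In this section only, $x_1,\dots,x_m$ denote arbitrary points.

The word *definable* means globally subanalytic. The restrictions of $f$ and $g$ to $K$ are definable. We use three known tools.

**(T1)** (See [14].) Sets described by first-order formulas in definable sets are definable. Definable choice and $C^2$ cell decomposition hold. The frontier $\overline S\setminus S$ of a nonempty definable set has smaller dimension than $S$. A definable function of one variable $t$ has a Puiseux expansion at $0^+$, which may be differentiated term by term.

**(T2)** (Preparation theorem [15,16].) Let $h(w,y)$ be definable, with $y\in R$. Its domain splits into finitely many definable pieces, each of which either is the graph of a function of $w$ or has open intervals as its $y$-fibres. On a piece of the second kind,

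$$h=A(w)\,|y-\vartheta(w)|^q\,V(\psi(w,y)).$$

Here $A$ and $\vartheta$ are definable, $y\ne\vartheta(w)$, and $q$ is rational. The map $\psi$ is bounded, with components of the form $A'(w)|y-\vartheta(w)|^{q'}$. The function $V$ is analytic and nonzero near the closure of the image of $\psi$.

**(T3)** (Fefferman and Shvartsman [17, Theorem 1.1].) Let $F$ assign a nonempty compact convex subset of $R^n$ to each point of a metric space. Suppose that the restriction of $F$ to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection. Then $F$ has a $C_n\lambda$-Lipschitz selection, where $C_n$ depends only on $n$.

The first lemma is a standard estimate in the theory of Lipschitz stratifications [15,18,19]. The second is a variant of such a stratification, adapted to our purpose.

**Lemma 1:** Let $h:(0,1)\times R^j\to R$ be definable, with $j\ge1$. There are a constant $C$ and a definable family of nonempty closed sets $\Sigma_t\subset R^j$, of dimension less than $j$, such that $h(t,\cdot)$ is $C^1$ outside $\Sigma_t$ and

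$$\|\nabla_uh(t,u)\|\le C|h(t,u)|/\operatorname{dist}(u,\Sigma_t).$$

**Proof:** Apply (T2) with each coordinate of $u$ in turn as $y$, and with $t$ and the other coordinates as $w$. Collect the pieces that are graphs, the graphs of the functions $\vartheta$, the points where $h(t,\cdot)$ is not $C^1$, and the points with $u=0$. Let $\Sigma_t$ be the closure of the fibre of this set over $t$. Its dimension is less than $j$. Outside it, differentiating the formula in (T2) gives

$$|\partial_yh|\le C|h|/|y-\vartheta(w)|\le C|h|/\operatorname{dist}(u,\Sigma_t).\qquad\blacksquare$$

A *sheet* of dimension $j$ is a definable family $S_t=\Phi_t(U_t)$, where $U_t\subset R^j$ is open and possibly empty. We require that $\Phi_t(u)=(u,\phi_t(u))$ after a permutation of coordinates, that $\Phi_t$ is $C^2$, and that $D\Phi_t$ is bounded uniformly in $t$ and $u$. For $j=0$, the set $S_t$ has at most one point. We usually omit the index $t$.

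Every definable family of sets of dimension at most $j$ is a finite union of sheets of dimension at most $j$. To see this, divide its $j$-dimensional regular part according to the coordinate projection that has the largest Jacobian on the tangent space. Cell decomposition in the corresponding order of coordinates gives graphs with bounded slopes. What remains has smaller dimension and is treated by induction.

**Lemma 2:** There are sheets $S^1,\dots,S^M$, with $S^M=R^n$, and a constant $C\ge1$ independent of $t$, with the following properties. The frontier of $S^\mu$ lies in $S^1\cup\dots\cup S^{\mu-1}$. Moreover, let $z=\Phi(u)\in S^\mu$, and suppose that

$$R(z):=\min\{1,\operatorname{dist}(z,S^1\cup\dots\cup S^{\mu-1})\}>0.$$

(1) The ball of radius $R(z)/C$ about $u$ lies in $U$, and $\|D^2\Phi\|\le C/R(z)$ on it.

(2) For all $x_1,\dots,x_m\in K_t$ there are $n\times j$ matrices $T_i$ such that, with $\Lambda=C/R(z)$,

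$$\|T_i-D\Phi(u)\|\le\Lambda\|x_i-z\|,\quad \|T_i-T_l\|\le\Lambda\|x_i-x_l\|,\quad \|g(x_i)^TT_i\|\le\Lambda t. \tag{10}$$

**Proof:** Consider any sheet $S=\Phi(U)$ of dimension $j\ge1$. Values of $t$ with $K_t=\emptyset$ impose no condition in (2). For $\mathbf x\in K_t^m$, let $\Lambda(t,u,\mathbf x)$ be the infimum of the numbers $\Lambda$ for which (10) is solvable. The choice $T_i=D\Phi(u)$ shows that it is $O(1/t)$. By definable choice, there is a definable $\mathbf x(t,u)$ at which it is at least half its supremum over $K_t^m$.

Apply Lemma 1 to the entries of $D\Phi$, to the components of $x_i(t,u)-x_l(t,u)$ and $x_i(t,u)-\Phi(u)$, and to $f(x_i(t,u))$, extending each by zero where it is undefined. Let $\Sigma_t$ be the union of the resulting sets, and put

$$r=\operatorname{dist}\big(u,\Sigma_t\cup(R^j\setminus U)\big).$$

If $r>0$, the matrices $T_i=D_ux_i(t,u)$ solve (10) for the tuple $\mathbf x(t,u)$ with $\Lambda=O(1/r)$. By the choice of this tuple, (10) is solvable with $\Lambda=O(1/r)$ for every tuple. Also, $\|D^2\Phi\|=O(1/r)$ within distance $r/2$ of $u$.

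The set $E=(\overline S\setminus S)\cup\Phi(U\cap\Sigma_t)$ has dimension less than $j$. The map $\Phi$ is Lipschitz on the open ball of radius $r$ about $u$, and at some boundary point of this ball its limit belongs to $E$. Hence $\operatorname{dist}(z,E)=O(r)$. Thus (1) and (2) hold for $S$ whenever earlier sheets cover $E$.

Start with the sheet $R^n$, cover its set $E$ by sheets of smaller dimension, and repeat for each new sheet of positive dimension. The process terminates. List the sheets in order of increasing dimension. For $j=0$ there is nothing to prove. ■

We next define a monotone map which, at a given scale $\rho>0$, projects a point onto the first sheet near it. The regularization is of Lasry–Lions type [20]. Let $\nu(y)=\min\{\mu:y\in S^\mu\}$. Let $H$ be the closed convex envelope of $\frac12\|y\|^2+\rho^2\nu(y)$, and put

$$\pi_\rho(x)=\arg\min_y\Big\{H(y)+\tfrac12\|y-2x\|^2\Big\}.$$

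This is the proximal map of $H$ evaluated at $2x$. Hence it is monotone and $2$-Lipschitz in $x$. It is definable in $(t,\rho,x)$.

**Lemma 3:** Let $x$ and $\rho$ depend on $t$, with $\rho\to0$ as $t\to0$. Suppose that $\operatorname{dist}(x,S^\mu)/\rho\to0$, and that $\operatorname{dist}(x,S^{\mu'})/\rho\to\infty$ for every $\mu'<\mu$. Then, for small $t$, the point $z=\pi_\rho(x)$ is a nearest point to $x$ in $S^\mu$, and $R(z)/\rho\to\infty$.

**Proof:** Let $z$ be a nearest point to $x$ in the closure of $S^\mu$. Its distance from the earlier sheets, divided by $\rho$, tends to infinity. Hence $z=\Phi(u)\in S^\mu$, $\nu(z)=\mu$ and $R(z)/\rho\to\infty$.

Put $x'=2x-z$. We claim that $z$ minimizes $\frac12\|y-x'\|^2+\rho^2\nu(y)$. The value at $z$ is $(\mu+o(1))\rho^2$. This excludes the points with $\nu(y)>\mu$ and those with $\|y-z\|\ge R(z)/C$. Every remaining point has the form $y=\Phi(u')\in S^\mu$, with $\|u'-u\|\le\|y-z\|<R(z)/C$. The vector $x'-z=2(x-z)$ is normal to $S^\mu$ at $z$. Lemma 2(1) therefore gives

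$$(x'-z)^T(y-z)\le\frac{C\|x-z\|}{R(z)}\|y-z\|^2\le\tfrac12\|y-z\|^2 ,$$

so that $\|y-x'\|\ge\|z-x'\|$. This proves the claim. It follows that $2x-z\in\partial H(z)$, which means $z=\pi_\rho(x)$. ■

We can now construct the vector field.

**Theorem 1:** For every $c>1/2$ there is $a>0$ such that, for all sufficiently small $t$, some map $X:K_t\to R^n$ satisfies

$$g(x)^TX(x)\ge f(x)-f^*,\qquad \|X(x)\|\le t^a, \tag{11}$$

$$(X(x)-X(y))^T(x-y)\le c\|x-y\|^2 \tag{12}$$

for all $x,y\in K_t$.

**Proof:** Choose an integer $N$ so large that $\varepsilon=3mM/N$ satisfies $\frac12+2C_n\varepsilon\le(1-\varepsilon)c$. Put

$$\rho_s=t^{s/(2N)},\qquad Y(x)=\frac1{2N}\sum_{s=1}^N\big(x-\pi_{\rho_s}(x)\big).$$

Since each $\pi_{\rho_s}$ is monotone, $Y$ satisfies (12) with constant $1/2$.

*Reduction to arcs.* Call $v_1,\dots,v_m$ a *lift* of $x_1,\dots,x_m\in K_t$ if

$$g(x_i)^Tv_i\ge(1-\varepsilon)f(x_i),\qquad \|(v_i-Y(x_i))-(v_l-Y(x_l))\|\le2\varepsilon\|x_i-x_l\|. \tag{13}$$

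Let $B(t)\in[0,\infty]$ be the supremum, over all tuples, of the infimum of $\max_i\|v_i\|$ over their lifts. This function is definable.

Suppose that $B(t)\to0$. Then $B(t)<(1-\varepsilon)t^a$ for some $a>0$ and all small $t$. Apply (T3) to

$$F(x)=\{v-Y(x):\ \|v\|\le(1-\varepsilon)t^a,\ g(x)^Tv\ge(1-\varepsilon)f(x)\}.$$

We obtain a $2C_n\varepsilon$-Lipschitz selection $Z$, and $X=(Y+Z)/(1-\varepsilon)$ has the required properties.

If $B(t)$ does not tend to zero, it exceeds a positive constant for all small $t$, and definable choice gives tuples witnessing this. It therefore suffices to show that any definable arcs $x_i(t)\in K_t$ have lifts tending to zero.

Discard repeated arcs. Put $r_{il}=\|x_i-x_l\|$, and let $a_{il}\ge0$ be its leading Puiseux exponent. The leading exponent of $f(x_i(t))$ is $1$. With a dot denoting $d/dt$, we thus have

$$t\dot x_i\to0,\qquad g(x_i)^Tt\dot x_i=f(x_i)+o(t),\qquad t\dot x_i-t\dot x_l=a_{il}(x_i-x_l)+o(r_{il}). \tag{14}$$

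We correct the vectors $t\dot x_i$ twice.

*Correction along the sheets.* Call $s$ *good* if every ratio $\operatorname{dist}(x_i,S^\mu)/\rho_s$ tends to $0$ or to $\infty$. Each pair $(i,\mu)$ excludes at most one $s$, so at most $mM$ values are not good.

Fix a good $s$, and write $\rho=\rho_s$ and $\pi=\pi_\rho$. Divide the indices into classes by the relation $r_{il}=o(\rho)$. The points of one class share the same first sheet $\Phi(U)$ within distance $o(\rho)$. By Lemma 3,

$$\pi(x_i)=\Phi(u_i),\qquad x_i-\pi(x_i)=o(\rho),\qquad \|u_i-u_l\|\le2r_{il}$$

in this class. Let $u$ be one of its points $u_i$. Take matrices $T_i$ from Lemma 2(2) at $z=\Phi(u)$, so that $\Lambda\rho\to0$. For $i$ in the class, put $c_i^s=T_i(u_i-u)$.

By (10), $T_i=D\Phi(u)+o(1)$, $c_i^s=o(\rho)$ and $g(x_i)^Tc_i^s=o(t)$. Within the class, (10) and Lemma 2(1) give

$$\begin{aligned}c_i^s-c_l^s&=T_i(u_i-u_l)+(T_i-T_l)(u_l-u)\\&=D\Phi(u)(u_i-u_l)+o(r_{il})=\pi(x_i)-\pi(x_l)+o(r_{il}).\end{aligned}$$

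The vectors $y_i^s=x_i-\pi(x_i)+c_i^s$ are $o(\rho)$. Consequently,

$$y_i^s-y_l^s=\begin{cases}x_i-x_l+o(r_{il}),& s<2Na_{il},\\ o(r_{il}),& s\ge2Na_{il}.\end{cases} \tag{15}$$

If $s$ is not good, put $c_i^s=0$ and define $y_i^s$ in the same way. Since $\pi$ is $2$-Lipschitz, (15) then holds with an error of at most $3r_{il}$.

Now set

$$v_i=t\dot x_i-\frac1{2N}\sum_sc_i^s,\qquad z_i=v_i-Y(x_i)=t\dot x_i-\frac1{2N}\sum_sy_i^s.$$

Then $v_i\to0$ and $g(x_i)^Tv_i=f(x_i)+o(t)$. The number of $s\in\{1,\dots,N\}$ with $s<2Na_{il}$ differs from $2N\min\{a_{il},\frac12\}$ by at most one. Since $(1+3mM)/(2N)<\varepsilon$, relations (14) and (15) give, for small $t$,

$$\big\|z_i-z_l-\max\{a_{il}-\tfrac12,0\}(x_i-x_l)\big\|\le\varepsilon r_{il}. \tag{16}$$

*Correction below the scale $\sqrt t$.* Divide the indices into new classes by the relation $r_{il}=o(\sqrt t)$. For $i\ne l$, this means $a_{il}>\frac12$. In each class choose an index $l$ for which $f(x_l)$ is largest for all small $t$. Choose a unit vector $e$ with $g(x_l)^Te=\|g(x_l)\|$. For $i$ in the class, put

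$$\tilde z_i=z_l+\varepsilon r_{il}e,\qquad \tilde v_i=Y(x_i)+\tilde z_i .$$

By (16), $\tilde z_i-z_i=O(r_{il})=o(\sqrt t)$. The second condition in (13) holds for $\tilde v$ within a class by the triangle inequality. Points in different classes are at distance at least a constant times $\sqrt t$, so for them it follows from (16).

Finally, for $i\ne l$ in the class, (16) and the Lipschitz continuity of $g$ give

$$\begin{aligned}g(x_i)^T(\tilde v_i-v_i)&=g(x_l)^T(\tilde z_i-z_i)+O(r_{il}^2)\\&\ge-(a_{il}-\tfrac12)\,g(x_l)^T(x_i-x_l)-O(r_{il}^2)\\&\ge(a_{il}-\tfrac12)\,(f(x_l)-f(x_i))-O(r_{il}^2)\ \ge\ -o(t).\end{aligned}$$

Thus the $\tilde v_i$ form a lift for small $t$, and they tend to zero. ■

**Remark 2:** *The two bounds in (11) contain the Łojasiewicz inequality. The additional information is (12). No constant below $1/2$ is possible there, as is seen by taking $f(x)=x^2$ on $R$ and the points $\pm\sqrt t$.*

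## 4 Global Convergence of the Iterates

We make the following assumptions on the problem and on the step lengths.

**Assumption 1:**
(1) The function $f$ is subanalytic and its gradient is locally Lipschitz.
(2) The sequence $\{x_k\}$ is bounded. This holds if the level set $\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 2:** There is $c_0>0$ such that $\alpha_k\ge c_0\|g_k\|^2/\|d_k\|^2$ for all $k$. Equivalently, $\gamma_k\ge c_0\|p_k\|^{-2}$.

**Remark 3:** *Under Assumption 1, Assumption 2 holds for Armijo backtracking from a fixed trial step, and for steps satisfying (7) with $\sigma<1$. Both facts are standard [1,5,6].*

Let $f^*=\lim f(x_k)$ and $\Delta_k=f(x_k)-f^*>0$. The next lemma replaces the angle condition. Its proof uses a cross term familiar from the analysis of inertial methods, with $X(x)$ in place of a multiple of $x-x^*$.

**Lemma 4:** Let Assumption 1 hold, and let $\omega>\max\{0,\chi/(2\delta)-1\}$. There is $a>0$ such that

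$$\|p_k\|=O(\Delta_k^{-b})\quad\text{for every } b>\max\{1-a,(1+\omega)/2\}.$$

**Proof:** Choose $c>1/2$ with $c\chi/\delta-1<\omega$. Take $a$ from Theorem 1, for a ball containing the iterates. Given $b$, choose $0<\eta<1-\bar\tau$ so small that

$$c\chi/\delta-1\le(1-\eta)\omega,\qquad q:=\frac{1+\eta}{(1-\eta)^2}\le2^{2b-1-\omega}.$$

For $t$ a power of two, say that $k$ lies in the *band* $t$ if $t<\Delta_k\le2t$. Fix one field $X$ for each small band, and write $X_k=X(x_k)$ and $P_k=\|p_k\|$. By (11), $\|g_k\|\ge\Delta_k^{1-a}$. Since $b>1-a$, there is $\bar k$ such that

$$\chi\|g_k\|^{-2}\le\eta\Delta_k^{-2b},\qquad \chi t^a\le\eta t\Delta_k^{-b}\qquad(k\ge\bar k). \tag{17}$$

Call $k\ge\bar k$ *fast* if $P_k\ge\Delta_k^{-b}$. Define

$$E_k=\Delta_kP_k^2-\chi p_k^TX_k .$$

For fast $k$, (17) gives

$$(1-\eta)\Delta_kP_k^2\le E_k\le(1+\eta)\Delta_kP_k^2. \tag{18}$$

Suppose that $k$ is fast and that $k+1$ lies in the same band. Write $\tau=\tau_{k+1}$. By (8), (9) and (11), the terms containing $w_{k+1}$ have a nonpositive sum, and

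$$E_{k+1}\le\tau^2\Delta_{k+1}P_k^2-\tau\chi p_k^TX_{k+1}\le\Delta_{k+1}P_k^2-\chi p_k^TX_{k+1}.$$

For the second inequality, note that the difference of its two sides is

$$(1-\tau)\big[(1+\tau)\Delta_{k+1}P_k^2-\chi p_k^TX_{k+1}\big],$$

which is nonnegative by (17) and $1+\tau\ge\eta$.

Next, (8) and (12) give

$$-p_k^T(X_{k+1}-X_k)\le c\gamma_kP_k^2\le\frac c\delta(\Delta_k-\Delta_{k+1})P_k^2.$$

Together with (18), these inequalities imply

$$\begin{aligned}E_{k+1}&\le E_k+\Big(\frac{c\chi}\delta-1\Big)(\Delta_k-\Delta_{k+1})P_k^2\\&\le E_k\Big(1+\omega\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}\Big)\le E_k\Big(\frac{\Delta_k}{\Delta_{k+1}}\Big)^{\omega}.\end{aligned}$$

Hence, over consecutive fast indices in one band, $P_k^2\Delta_k^{1+\omega}$ grows by a total factor of at most $(1+\eta)/(1-\eta)$. On passing to a fast index in another band, it grows by a factor of at most $1/(1-\eta)$, by (9) and (17).

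Let $k$ be fast, and let $l$ be the smallest index such that $l,\dots,k$ are all fast. These indices meet at most $2+\log_2(\Delta_l/\Delta_k)$ bands. Therefore

$$P_k^2\Delta_k^{2b}\le q^{2+\log_2(\Delta_l/\Delta_k)}\Big(\frac{\Delta_k}{\Delta_l}\Big)^{2b-1-\omega}P_l^2\Delta_l^{2b}\le q^2P_l^2\Delta_l^{2b}.$$

Either $l=\bar k$, or $l-1\ge\bar k$ is not fast. In the latter case, (9) and (17) give $P_l^2\Delta_l^{2b}\le2$. Thus $P_k\Delta_k^b$ is bounded. ■

We now state the main theorem.

**Theorem 2:** Let $\{x_k\}$ be generated by Algorithm 1, and let Assumptions 1 and 2 hold.

(1) If $4\delta>1+\sigma$, then

$$\sum_{k\ge0}\|x_{k+1}-x_k\|<\infty ,$$

and $x_k$ converges to a point $x^*$ with $g(x^*)=0$. Moreover, for some $\varepsilon>0$,

$$f(x_k)-f(x^*)=O(k^{-1-\varepsilon}),\qquad\|x_k-x^*\|=O(k^{-\varepsilon/2}).$$

(2) If $4\delta\le1+\sigma$, then $f(x_k)-f^*=O(k^{-s})$ for every $s<2\delta/(1+\sigma-2\delta)$.

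**Proof:** Let $b$ be as in Lemma 4. By (8) and Assumption 2,

$$\Delta_k-\Delta_{k+1}\ge\delta c_0\|p_k\|^{-2}\ge c_1\Delta_k^{2b} \tag{19}$$

for some $c_1>0$. Since $2b>1$, the increments of $\Delta_k^{1-2b}$ are at least $(2b-1)c_1$. Hence $\Delta_k=O(k^{-1/(2b-1)})$. If $4\delta\le\chi$, every $b>\chi/(4\delta)$ is allowed, and (2) follows.

If $4\delta>\chi$, we may take $\omega<1$ and then $b<1$. With a constant $C$,

$$\sum_{i\ge k}\|x_{i+1}-x_i\|=\sum_{i\ge k}\gamma_i\|p_i\|\le C\sum_{i\ge k}\frac{\Delta_i-\Delta_{i+1}}{\Delta_i^{b}}\le\frac{C}{1-b}\Delta_k^{1-b}.$$

This proves finite length, and both rates follow with $1+\varepsilon=1/(2b-1)$.

If the limit had $g(x^*)\ne0$, then (9) would give $\|p_k\|^2=O(k)$. Summing the first inequality in (19) would give a contradiction. ■

## 5 Sharpness of the Conditions

Throughout this section, $0<\delta<1/2$ and $0<\sigma<1$. A *run* is a finite or infinite sequence of iterations with $\tau_k\in\{0,1\}$ whose steps satisfy (6) and (7) strictly. By Remark 1, every run is generated by Algorithm 1. For $\kappa>1$ and $x\in R^2$, put

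$$A=\operatorname{diag}(1,\kappa),\qquad Q(x)=\tfrac12x^TAx,\qquad\lambda(\varphi)=\cos^2\varphi+\kappa\sin^2\varphi .$$

We first show that the direction can be made almost orthogonal to the gradient.

**Lemma 5:** Let $f=Q$ and $Ax_0=(1,1)^T$. Over all finite runs with $\tau_k\equiv1$, the quantity $\|g_k\|\|p_k\|$ is unbounded.

**Proof:** Put $\theta=\gamma_kp_k^TAp_k$. Then $\theta_{k+1}=\theta$, and the step decreases $Q$ by $\gamma_k(1-\theta/2)$. The step is therefore allowed exactly when $1-\sigma<\theta<2-2\delta$. This interval contains $1$. Define

$$L_k=p_k^TAp_k,\qquad S_k=g_k^TAp_k,\qquad I_k=\|g_k\|^2L_k-S_k .$$

The quantity $I_k$ is a discrete analogue of Joachimsthal's integral for geodesics on a quadric. From (8),

$$\|g_{k+1}\|^2(L_{k+1}-L_k)=\theta g_{k+1}^TA(p_{k+1}+p_k),$$

$$L_k(\|g_{k+1}\|^2-\|g_k\|^2)=-\theta(g_{k+1}+g_k)^TAp_k .$$

Adding these identities gives

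$$I_{k+1}-I_k=(\theta-1)(S_{k+1}-S_k). \tag{20}$$

Initially $I_0=0$ and $S_0=(1+\kappa)/2$. The choice $\theta=1$ gives $S_1=\kappa/S_0<S_0$. Hence a value of $\theta$ slightly below $1$ gives $I_1>0$.

The recurrences, $I$ and $S$ are invariant under $(g,p)\mapsto(cg,p/c)$. Normalize the states by

$$p=(\cos\varphi,\sin\varphi)^T,\qquad g=p+J(-\sin\varphi,\cos\varphi)^T.$$

If the lemma is false, the closure of the set of reachable states is compact, and $I$ has a positive maximum on it.

Start at a maximizer and take steps with $\theta=1$. Since $g_k^Tg_{k+1}=I_k/L_k>0$, each step depends continuously on the state and on $\theta$ near $1$. All the resulting states are thus in the closure and are maximizers. By (20), $S$ is constant along them, because otherwise a small change of $\theta$ would increase $I$.

Since $g_{k+1}\perp p_k$, we have $J_kJ_{k+1}=\|p_k\|^2g_k^Tg_{k+1}>0$. Therefore $p_k$ always turns in the same sense, by an angle strictly between $0$ and $\pi/2$. Three consecutive angles $\varphi_k$ are then distinct modulo $\pi$.

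On the other hand,

$$S=\lambda+J(\kappa-1)\sin\varphi\cos\varphi,\qquad I+S=(1+J^2)\lambda .$$

Eliminating $J$ gives $\lambda(S-\lambda)^2=(I+S-\lambda)(\lambda-1)(\kappa-\lambda)$. The cubic terms cancel and the constant terms differ, so at most two values of $\lambda$ occur. By the formula for $S$, each of them, together with the sign of $J$, determines $\varphi$ modulo $\pi$. This is a contradiction. ■

The iterates can now circle along the level curves, with a step chosen according to the direction of travel. Fix a smooth $\pi$-periodic function $\Theta$ with values in $(1-\sigma,2-2\delta)$. Consider

$$F(x,z)=h(z)Q(x),\qquad z\in R,$$

where either $h\equiv1$ or $h(z)=1+z+z^2$. Write $p_k=(u_k,v_k)\in R^2\times R$ and $F_k=F(x_k,z_k)$. Let $\varphi_k$ be the polar angle of $u_k$, and put $N_k=\|u_k\|\sqrt{F_k}$. Below, the constants in $O(\eta)$ and $\asymp$ depend only on $\kappa$ and $\Theta$.

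**Lemma 6:** Let $\eta>0$ be sufficiently small, and suppose that

$$\max\{|z_k|,\ F_k,\ F_k|v_k|,\ 1/N_k\}\le\eta. \tag{21}$$

Evaluate $\Theta$ and $\lambda$ at $\varphi_k$, and take $\gamma_k=\Theta/(\lambda\|u_k\|^2)$ and $\tau_{k+1}=1$. Then (6) and (7) hold strictly. The sign of $\det(u_k,Ax_k)$ is preserved and gives the sense in which $u_k$ turns. Up to factors $1+O(\eta)$,

$$\begin{gathered}|\varphi_{k+1}-\varphi_k|=\frac\Theta{N_k}\sqrt{\frac\lambda{2\kappa}},\\ \log\frac{\|u_{k+1}\|^2}{\|u_k\|^2}=\frac{\Theta(2-\Theta)\lambda}{2\kappa N_k^2},\qquad \log\frac{F_k}{F_{k+1}}=\frac{\Theta(2-\Theta)}{2\lambda N_k^2}.\end{gathered} \tag{22}$$

If $h=1+z+z^2$, then also $v_{k+1}-v_k\asymp1$.

**Proof:** We have $\gamma_k\asymp F_k/N_k^2$. During the step, $x$ therefore changes by $O(\eta)\|x_k\|$, we have $h=1+O(\eta)$, and $v_k\partial_zF=O(\eta)$. Hence $g_k^Tp_k=1$ gives $u_k^TAx_k=1+O(\eta)$, and

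$$-\frac d{ds}F(x_k-su_k,z_k-sv_k)=1-s\lambda\|u_k\|^2+O(\eta),\qquad 0\le s\le\gamma_k.$$

This proves the strict inequalities and the last formula in (22). It also gives $\theta_{k+1}=\Theta+O(\eta)$.

The vectors $Ax_k$ and $Ax_{k+1}$ are within an angle $O(\eta)$ of the same unit normal $e$ to $u_k$. Since $e^TA^{-1}e=\lambda/\kappa$, we obtain

$$\|g_{k+1}\|^2=(1+O(\eta))\,2\kappa F_k/\lambda.$$

The remaining assertions follow by substitution in

$$u_{k+1}=u_k+w_{k+1}h(z_{k+1})Ax_{k+1},\qquad v_{k+1}=v_k+w_{k+1}h'(z_{k+1})Q(x_{k+1}),$$

using $u_k^TAx_{k+1}=1-\Theta+O(\eta)$. ■

**Theorem 3:** Let $0<\sigma<1$, $0<4\delta<1+\sigma$ and $s>2\delta/(1+\sigma-2\delta)$. For a suitable $\kappa$, the following hold.

(1) On $Q$ there is a run with $\tau_k\equiv1$ that has infinite length and satisfies $Q(x_k)\ge ck^{-s}$ for some $c>0$ and all $k\ge1$.

(2) On the quartic polynomial in five variables

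$$f(x,y,z)=(1+z+z^2)Q(x)+(1-z+z^2)Q(y) \tag{23}$$

there is a bounded infinite run that does not converge.

**Proof:** Put

$$\Gamma=\frac{\int_0^\pi(2-\Theta)\lambda^{1/2}\,d\varphi}{\kappa\int_0^\pi(2-\Theta)\lambda^{-3/2}\,d\varphi}.$$

As $\kappa\to\infty$, we have $(\lambda/\kappa)^{1/2}\to|\sin\varphi|$, while $\kappa^{1/2}\lambda^{-3/2}d\varphi$ tends to a point mass of weight $2$ at $0$ modulo $\pi$. Hence

$$\Gamma\to\frac{\int_0^\pi(2-\Theta)\sin\varphi\,d\varphi}{2(2-\Theta(0))}.$$

Take $\Theta(0)$ close to $2-2\delta$, and take $\Theta$ close to $1-\sigma$ outside a small neighbourhood of $0$ modulo $\pi$. The limit is then close to $(1+\sigma)/(2\delta)$. We can therefore fix $\Theta$, $\kappa$ and $\Gamma'$ so that $\Gamma>\Gamma'>\max\{2,1+1/s\}$.

Start the steps of Lemma 6 with $N_0\ge2/\eta$, renumbering the iterates. Group the steps into successive half-turns of $u_k$. By (22), the quantities $\|u_k\|$, $F_k$ and $N_k$ change by factors $1+O(\eta)$ during a half-turn. Riemann sums then show that the increase of $\log\|u_k\|^2$ over a half-turn is $\Gamma+O(\eta)$ times the decrease of $\log F_k$.

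For small $\eta$, both $\|u_k\|^2F_k^{\Gamma'}$ and $N_k$ thus increase from each half-turn to the next. In particular, (21) can fail only through $|z_k|$ or $F_k|v_k|$. While it holds, we have $F_{k+1}\ge F_k/2$, and $F_k-F_{k+1}\asymp\|u_k\|^{-2}$ is at most a constant times $F_k^{\Gamma'}$. So $F_k^{1-\Gamma'}$ has bounded increments. By (22), the increments of $N_k^2$ are also bounded. Hence

$$F_k\ge c(k+1)^{-1/(\Gamma'-1)},\qquad N_k^2\le N_0^2+Ck, \tag{24}$$

where $c>0$, and $C$ depends only on $\kappa$ and $\Theta$.

*Part (1).* Take $h\equiv1$ and $z=v=0$. By Lemma 5 and a scaling of $x$, a finite run reaches a state with $N\ge2/\eta$ and $F\le\eta$. From there, (21) holds forever, and (24) gives the lower bound on $Q(x_k)$. The length of a step is comparable to $\sqrt{F_k}/N_k$, which is at least a constant times $1/(k+1)$. The total length is infinite.

*Part (2): one block.* Take $h=1+z+z^2$. The subspace $y=0$ is invariant for (23), and $f=F$ on it. We shall find $\zeta,\rho>0$ and a nonempty open cone $W\subset R^2$, avoiding the axes, such that from every point of

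$$U_+=\{(x,0,z):x\in W,\ \|x\|<\rho,\ \zeta<z<2\zeta\}$$

a finite run leads to a point $(0,0,z')$ with $-2\zeta<z'<-\zeta$. We call this run a *block*.

Use a fixed finite sequence of values $\theta$ from Lemma 5 that reaches $N\ge4/\eta$. As $\|x\|\to0$, the corresponding rescaled iteration for $F$ tends to that for the quadratic $h(z)Q$ with $z$ fixed. Let $W$ be a narrow cone about $A^{-1}(1,1)^T$. For small $\rho$, these steps form a run that changes $z$ by $O(\rho^2)$. It reaches a state with $N_0\ge2/\eta$, $v_0\ge0$ and $v_0,N_0^2\le k_0$, where the integer $k_0$ does not depend on $\rho$.

Continue with Lemma 6. The increments of $v_k$ are comparable to $1$, and

$$z_k-z_{k+1}=\gamma_kv_k\asymp F_kv_k/N_k^2.$$

By (24), the last expression is at least a constant times $F_k$ when $k\ge k_0$. Summing, and using the monotonicity of $F_k$, gives

$$F_kv_k\le C_1(z_0-z_k)+C_1k_0F_0,$$

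where $C_1\ge1$ depends only on $\kappa$ and $\Theta$. Put $\zeta=\eta/(5C_1)$ and take $\rho$ small. Then (21) holds as long as $z_k\ge-2\zeta$. It cannot hold forever, since (24) and $\Gamma'>2$ would give $F_kv_k\to\infty$. Thus $z_k$ passes $-2\zeta$.

During a half-turn, $z_k$ changes by $O(F_kv_k/N_k)=O(\eta)\zeta$. We can therefore stop at an iterate where $z=-(\frac32+O(\eta))\zeta$ and $Ax$ is within an angle $O(\eta)$ of the second axis. From there take two steps with $\tau=0$ and $\alpha=\mu/h(z)$, first with $\mu=1/\kappa$ and then with $\mu=1$. They annihilate the second and first components of $x$, respectively, and change $z$ by $O(\rho^2)$. Up to relative errors $O(\eta)$, both are exact steps for a quadratic, so (6) and (7) hold strictly. This completes the block.

Two further properties can be arranged. The recurrences for $y$ are linear, so they send an initial vector $y$ to $Dy$, with a diagonal matrix $D$ depending continuously on the run. Before the last two steps, each pair formed by a component of $x$ or $y$ and the corresponding component of $p$ evolves by shears. A nonzero pair thus stays nonzero. A small change of the last step taken from Lemma 6 therefore makes both components of $x$, and both multipliers of $y$, nonzero at that point.

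The last two steps multiply $y$ by the matrices $\mathrm{Id}-\mu\,(h(-z)/h(z))A$. These are invertible, because $h(-z)/h(z)$ is close to but different from $1$. So we may assume that $D$ is invertible, and that both components of $x$ are nonzero before the last two steps.

*Part (2): joining the blocks.* The symmetry $(x,y,z)\mapsto(y,x,-z)$ gives a set $U_-$ and blocks starting from it. Take a block from $U_+$, and replace its initial $y=0$ by $\epsilon D^{-1}e$, with $e\in W$. Keep its step lengths, except that in the last two steps we keep the values of $\mu$. For small $\epsilon>0$ this is still a run. It ends at

$$\big(0,\ \epsilon(e+o(1)),\ z'+o(1)\big)\in U_-.$$

Append a block starting at this point. The map $(\mu,\mu')\mapsto(\mathrm{Id}-\mu'A)(\mathrm{Id}-\mu A)x$ is a local diffeomorphism at $(1/\kappa,1)$, since both components of $x$ are nonzero. By perturbing the last two steps of the first block, we can therefore give the second block any small initial $x$. The argument just used makes the combined run end in $U_+$.

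Repeat this construction. Each extension alters only the last two steps already present, so an infinite run results. It visits both $U_+$ and $U_-$ infinitely often and hence does not converge. It is bounded, because $|z_k|<1$ and $f$ decreases. ■

**Remark 4:** *Part (1) shows that the exponent in Theorem 2(2) cannot be improved when $4\delta<1+\sigma$ and $0<\sigma<1$. In part (2), adding $\max\{0,z^2-1\}^2$ to (23) gives a semialgebraic example with bounded level sets and the same run.*

**Remark 5:** *The restriction $\bar\tau<1$ is also needed for finite length, for any $\delta<1/2$ and $0<\sigma<1$. On $Q$ with $\kappa>2$, apply Lemma 5 and then take exact steps. Choose $\tau_k=\pm1$ so that the line spanned by $p_k$ turns towards the second axis. The last two formulas in (22) hold with $\Theta=1$, and their ratio is eventually $\kappa+O(\eta)>2$. The proof of part (1) again gives infinite length.*

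## 6 Remarks on the Existent Methods

Assumption 1 is in force throughout this section.

We begin with the Dai–Yuan method [5], whose direction is

$$-g_k+\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}d_{k-1}.$$

For $\tau_k=1$, formula (4) gives $\theta_k=d_{k-1}^T(g_k-g_{k-1})/\|g_{k-1}\|^2$. Thus (3) is $\theta_k$ times the Dai–Yuan direction, and $\theta_k\ge1-\sigma$ under (7). Neither the Dai–Yuan formula nor the set of Wolfe points changes when directions are multiplied by positive numbers. Theorem 2 and Remark 3 give the following result.

**Corollary 1:** Let Assumption 1 hold, and let $0<\delta<\sigma<1$ and $4\delta>1+\sigma$; for example, $\delta=0.4$ and $\sigma=0.5$. Then the iterates of the Dai–Yuan method, with any steps satisfying (6) and (7), have finite length and converge to a stationary point.

Next, consider the three methods discussed in [1], all of which take $\tau_k=1$. Let $L$ be the Lipschitz constant that they use for $g$. The methods of [7] and [8] take

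$$\alpha_k=\frac{\xi_k\|g_k\|^2}{L\|d_k\|^2},\qquad 0<\inf_k\xi_k\le\sup_k\xi_k<1 .$$

Hence Assumption 2 holds, and (6) holds with $\delta=1-\frac12\sup_k\xi_k>\frac12$. The line search of [6] also satisfies Assumption 2, and it gives (6) with its own Armijo constant.

Theorem 2(1) with $\sigma=1$ therefore applies to [7] and [8], and to [6] when that constant exceeds $1/2$, provided that the method is restarted whenever $\theta_k$ would be negative. For convex $f$, such a restart is never needed.

Finally, consider $d_k=-g_k+\beta_kd_{k-1}$, with $\beta_k$ as in (4) and $-\bar\tau\le\tau_k\le1$. This includes the classical Fletcher–Reeves method. Suppose that the steps satisfy (6) and $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$, with $\sigma<1/2$. By [3,4],

$$\frac{1-2\sigma}{1-\sigma}\le g_k^Tp_k\le\frac1{1-\sigma}.$$

Here $w_k=\|g_k\|^{-2}$ and $\|p_k\|^2=\tau_k^2\|p_{k-1}\|^2+(2g_k^Tp_k-1)w_k$. So (8) and (9) hold with $\chi=(1+\sigma)/(1-\sigma)$ and with $\delta(1-2\sigma)/(1-\sigma)$ in place of $\delta$. Assumption 2 holds as well, and the proofs in Section 4 use nothing more. The conclusion of Theorem 2(1) follows if

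$$4\delta(1-2\sigma)>1+\sigma .$$

In particular, it holds for exact line searches whose steps satisfy (6) with a fixed $\delta>1/4$. These last statements are conditional, since such steps need not exist for every objective.

## 7 Final Remarks

For subanalytic objectives with a locally Lipschitz gradient, bounded iterates and steps that are not too short, we have shown that Algorithm 1 converges to a single stationary point when $4\delta>1+\sigma$. For $0<\sigma<1$, this conclusion can fail whenever $4\delta<1+\sigma$.

Three questions are not settled here. The first is the boundary case $4\delta=1+\sigma$. The second is whether the Fletcher–Reeves method with exact line search converges on analytic functions without the condition $\delta>1/4$. The third is whether nonstationary accumulation points occur for all parameters below the threshold; Theorem 3 proves only nonconvergence.

## References

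[1] Hu CM, Wan Z. An extended spectral conjugate gradient method for unconstrained optimization problems. British J Math Comput Sci. 2013;3(2):86-98.

[2] Fletcher R, Reeves CM. Function minimization by conjugate gradients. Comput J. 1964;7:149-154.

[3] Al-Baali M. Descent property and global convergence of the Fletcher-Reeves method with inexact line search. IMA J Numer Anal. 1985;5:121-124.

[4] Gilbert JC, Nocedal J. Global convergence properties of conjugate gradient methods for optimization. SIAM J Optim. 1992;2:21-42.

[5] Dai YH, Yuan Y. A nonlinear conjugate gradient method with a strong global convergence property. SIAM J Optim. 1999;10:177-182.

[6] Zhang L, Zhou WJ, Li DH. Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search. Numer Math. 2006;104:561-572.

[7] Du SQ, Chen YY. Global convergence of a modified spectral FR conjugate gradient method without line search. Int J Nonlinear Sci. 2007;4(1):151-155.

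[8] Zhang B. Convergence of modified conjugate gradient methods without line search. Second International Conference on Computational Intelligence and Natural Computing. 2010;328-331.

[9] Absil PA, Mahony R, Andrews B. Convergence of the iterates of descent methods for analytic cost functions. SIAM J Optim. 2005;16:531-547.

[10] Attouch H, Bolte J, Svaiter BF. Convergence of descent methods for semi-algebraic and tame problems. Math Program. 2013;137:91-129.

[11] Powell MJD. Restart procedures for the conjugate gradient method. Math Program. 1977;12:241-254.

[12] Lai L, Song M. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

[13] Chzhen E, Schechtman S. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

[14] van den Dries L, Miller C. Geometric categories and o-minimal structures. Duke Math J. 1996;84:497-540.

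[15] Parusiński A. Lipschitz stratification of subanalytic sets. Ann Sci École Norm Sup. 1994;27:661-696.

[16] Lion JM, Rolin JP. Théorème de préparation pour les fonctions logarithmico-exponentielles. Ann Inst Fourier. 1997;47:859-884.

[17] Fefferman C, Shvartsman P. Sharp finiteness principles for Lipschitz selections. Geom Funct Anal. 2018;28:1641-1705.

[18] Mostowski T. Lipschitz equisingularity. Dissertationes Math. 1985;243.

[19] Halupczok I, Yin Y. Lipschitz stratifications in power-bounded o-minimal fields. J Eur Math Soc. 2018;20:2717-2767.

[20] Lasry JM, Lions PL. A remark on regularization in Hilbert spaces. Israel J Math. 1986;55:257-266.
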